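# Off-Policy Evaluation in Partially Observable Environments without Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation in Partially Observable Markov Decision Processes (POMDPs) whose logged actions were chosen with knowledge of the hidden state. The standard approach needs a recorded proxy as rich as that state. We show that no proxy is needed when the hidden state is persistent and the behavior policy has inertia.

For example, suppose there are at least three actions and the hidden state stays in place with probability at least $1/2+\eta$. Suppose the behavior policy sometimes repeats its previous action and otherwise follows an unknown randomized rule of the hidden state. Then, under overlap, the logs determine the value of every history-dependent policy. The hidden state space is arbitrary, and there need not be any observations.

The general theorem also covers reversible diffusions, finite POMDPs with invertible transitions, and binary actions, and it extends to Decoupled POMDPs. The threshold $1/2$ is exact, and our condition on the behavior policy cannot be dropped. For the example above we construct an importance sampling estimator with signed weights. It attains error $\varepsilon$ at horizon $L$ from $(2^L/\varepsilon)^{O(1)}$ episodes, whatever the sizes of the state and observation spaces. This is optimal up to the constant in the exponent.

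## 1 Introduction

Off-policy evaluation (OPE) predicts the return of a new policy from data gathered by an old one. When the data come from human decisions, the old policy usually relied on information that was never recorded. That information also affects the outcomes, so the logs are confounded.

Tennenholtz, Mannor and Shalit (2020) formulated this problem for POMDPs. They solved it by treating consecutive observations as proxies of the hidden state, following Miao, Geng and Tchetgen Tchetgen (2018). Their solution asks for an observation that the behavior policy ignores and that has at least as many values as the hidden state. Later work replaced matrix invertibility with more general rank and completeness conditions. These remain restrictive, because the decision maker usually knows much more than the record contains.

Our starting point is that **a behavior policy which depends on its own previous action can make its confounding removable**. Compare an agent who has just switched to an action with one who is continuing it. The environment responds to both in the same way, so they differ only in how they were selected. When the hidden state is persistent, long runs of the action let us cancel the response of the environment and isolate the selection.

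Section 2 defines the problem. In Section 3, Theorem 1 identifies the value of every policy with no proxy, instrument, rank condition or bound on the hidden state space. Theorem 2 shows that its two main assumptions are needed. Section 4 treats Decoupled POMDPs without their independent observations. Section 5 gives an importance sampling estimator, lower bounds, and a guarantee that is polynomial in the horizon for finite hidden state spaces. Two examples indicate the intended setting.

**Chronic care:** A physician chooses among three drugs using an unrecorded assessment of the patient. At some visits she renews the prescription, and at others she reconsiders it. Both the chance of reconsidering and the new choice depend on the assessment. The patient's condition responds to treatment, but is unchanged between most pairs of consecutive visits. Theorem 1 evaluates any treatment plan from prescriptions and outcomes alone.

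**Starting and stopping treatment:** An unrecorded vector of health variables follows a Gaussian autoregression that treatment shifts. Treatment is started by one logistic rule and continued by another. Both rules use the same unknown bounded severity score, with different slopes. Theorem 1 applies in any dimension.

The comparison of switching with continuing comes from econometrics, where Hu and Shum (2012) diagonalize a product of four observable operators. They assume that these operators are injective, and they recover the entire latent model. We dispense with that assumption and recover policy values even when the latent model is not identified.

## 2 Preliminaries

### 2.1 Partially Observable Markov Decision Process

The hidden state space $\mathcal U$ is an arbitrary measurable space. The sets of actions $\mathcal A=\{0,1,\dots\}$, observations $\mathcal Z$ and rewards $\mathcal R\subset[0,1]$ are finite. We allow $|\mathcal Z|=1$.

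Initially $u_0\sim\nu$. At time $t$ the environment emits $z_t\sim O(\cdot\mid u_t)$ and receives an action $a_t$. It then draws the reward and the next state from a kernel $T_a^r(du'\mid u)$. We write $T_a=\sum_rT_a^r$ for the transition kernel. The value of a policy $\pi$ is
$$v_L(\pi)=\mathbb E^\pi\sum_{t=0}^L\gamma^tr_t,\qquad \gamma\in(0,1].$$

### 2.2 Policy Evaluation

**Definition 1 (policies).** A *behavior* policy draws $a_t\sim\pi_b(\cdot\mid u_t,z_t,a_{t-1})$, with the convention $a_{-1}=0$. An *evaluation* policy $\pi_e$ is any randomized, time-dependent function of the recorded history.

A *system* is a POMDP together with a behavior policy. Both are unknown and time-invariant. For a previous action $c$, define
$$p^z_{ca}(u)=O(z\mid u)\,\pi_b(a\mid u,z,c),\qquad p_{ca}(u)=\sum_zp^z_{ca}(u).$$
We call the functions $p_{ca}$ the *propensities*. Throughout we assume *overlap*: for some $\alpha>0$, we have $p_{ca}(u)\ge\alpha$ for all $c,a,u$.

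Let $P^b$ and $P^e$ be the laws of the record $(z_t,a_t,r_t)_{t\ge0}$ under $\pi_b$ and $\pi_e$.

> *Our task is to determine $v_L(\pi_e)$ from $P^b$ and $\pi_e$, without knowing $\mathcal U$.*

Logged episodes may be longer than $L$. The identification results use episodes of all lengths, and Section 5 bounds the length needed for estimation.

### 2.3 Operator Notations

For a finite signed measure $x$ on $\mathcal U$, write $\langle x\rangle=x(\mathcal U)$ and $\|x\|=|x|(\mathcal U)$. A bounded function acts on $x$ by multiplication. A kernel acts by $Tx=\int T(\cdot\mid u)\,x(du)$. Put $O_z=O(z\mid\cdot)$ and
$$M^{z,r}_{ca}=T^r_a\,p^z_{ca}.$$
An omitted superscript is summed over. For a record $\tau=(z_0,a_0,r_0,\dots,z_t,a_t,r_t)$, we have
$$P^b(\tau)=\langle M_\tau\nu\rangle,\qquad M_\tau=M^{z_t,r_t}_{a_{t-1}a_t}\cdots M^{z_0,r_0}_{0a_0},\tag{1}$$
$$P^e(\tau)=\Pi_e(\tau)\,\big\langle T^{r_t}_{a_t}O_{z_t}\cdots T^{r_0}_{a_0}O_{z_0}\nu\big\rangle.\tag{2}$$
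Here $\Pi_e(\tau)$ is the product of the probabilities that $\pi_e$ assigns to the actions in $\tau$. An *open-loop law* is a measure $T_{a_k}\cdots T_{a_1}\nu$ with $k\ge0$.

## 3 Policy Evaluation for POMDPs

We need one assumption on the environment and one on the behavior policy.

**Definition 2 (persistence).** A POMDP is *persistent* if each action $a$ satisfies one of the following.

- **(P1)** For some $\eta>0$, $T_a(\cdot\mid u)\ge(\tfrac12+\eta)\delta_u$ for all $u$.
- **(P2)** $\mathcal U$ is finite and $T_a$ is invertible.
- **(P3)** $T_a$ is the time-one kernel of a Markov semigroup that is strongly continuous and self-adjoint on $L^2(\mu_a)$ for some probability measure $\mu_a$. In addition, every open-loop law has a density in $L^2(\mu_a)$.

Condition (P1) places no restriction on where the state goes when it moves. Condition (P2) holds for every finite continuous-time chain, at any sampling interval. Condition (P3) covers reversible diffusions. An example is $u_{t+1}=\kappa u_t+\beta_{a_t}+\mathcal N(0,I)$ in $\mathbb R^d$, with $0<\kappa<1$ and $\nu=\mathcal N(0,I/(1-\kappa^2))$.

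**Definition 3 (legibility).** The *signature* $s(u)$ of a hidden state is the finite vector with coordinates
$$q_{ca}(u)=\frac{p_{ca}(u)\,p_{00}(u)}{p_{c0}(u)\,p_{0a}(u)},\qquad e^z_{ca}(u)=\frac{p^z_{ca}(u)}{p_{ca}(u)}.$$
The behavior policy is *legible* if $p_{ca}(u)=\varphi_{ca}(s(u))$ for some Borel functions $\varphi_{ca}$ with values in $[\alpha,1]$.

The $q_{ca}$ are the odds ratios between the previous and the current action. Legibility says that states with the same signature are treated alike. The signature is not observed, the functions $\varphi_{ca}$ are unknown, and very different states may share a signature.

**Theorem 1 (POMDP Evaluation without Proxies).** *Consider two systems, possibly with different hidden state spaces. Suppose each has a persistent POMDP and a legible behavior policy. If they have the same $P^b$, then they have the same $P^e$ for every evaluation policy. In particular, $v_L(\pi_e)$ is identified for all $L$ and all $\pi_e$.*

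*Proof.* See Appendix A.1.

The proof rests on the factorization $M_{ca}=M_{aa}\,(p_{ca}/p_{aa})$. Under (P1) it gives
$$\frac{p_{ca}}{p_{aa}}=\lim_{n\to\infty}\sum_{j=0}^{n-1}(-1)^j\binom{n}{j+1}M_{aa}^j\,M_{ca}.\tag{3}$$
Each term on the right describes a logged event, namely a switch to $a$ followed by $j$ repetitions. The left side reweights the hidden state without moving it. Cycles of such operations reweight by any bounded function of the signature. Legibility makes the inverse propensity one of those functions.

**Proposition 1.** *Under overlap, each of the following behavior policies is legible.*

1. *Sticky policies: $|\mathcal A|\ge3$ and $p_{ca}(u)=\lambda(u)\mathbf 1\{a=c\}+w_a(u)$, for arbitrary functions $\lambda>0$ and $w_a$.*
2. *Logistic policies: $|\mathcal A|=2$ and $\operatorname{logit}p_{c1}(u)=\beta_c+\kappa_c\,h(u)$, for an arbitrary score $h$ and slopes $\kappa_0\ne\kappa_1$.*
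3. *Any policy for which $s$ is injective, if $\mathcal U$ is standard Borel.*

*Proof.* See Appendix A.2.

Case 1 contains every policy that repeats its previous action with a probability $\lambda(u,z)>0$ and otherwise follows a rule $\pi_0(a\mid u,z)$. When $\mathcal U$ is countable, case 3 holds almost surely if the states' propensity tables are drawn independently from distributions with densities. Thus *every* finite POMDP with invertible transitions can be evaluated from the logs of almost every behavior policy, even with two actions and no observations. Case 3 also holds when $\pi_b$ ignores $z$ and the laws $O(\cdot\mid u)$ are distinct. They need not be linearly independent.

Neither assumption of Theorem 1 can be removed.

**Theorem 2 (Limits of Identification).**

1. *Theorem 1 is false if $\eta=0$ is allowed in (P1), even with two hidden states and a known sticky behavior policy.*
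2. *Let $\mathcal U$ be finite, let each $T_a$ be invertible, and let all entries of $\nu$ and $T_a^r$ be positive. Suppose that, for each action, different states have different mean rewards, and that $\pi_b$ ignores $z$. If $\pi_b$ is not legible, then there are arbitrarily close persistent systems on $\mathcal U$ with the same $P^b$ and a different value $v_0(\pi_e)$ for some $\pi_e$.*

*Proof.* See Appendix A.3.

Part 2 explains the role of proxies in earlier work. A behavior policy without memory has $q_{ca}\equiv1$, so only the observations can separate states that it treats differently. The same is true of a logistic policy with $\kappa_0=\kappa_1$.

## 4 Decoupled POMDPs

Persistence should not be required of recorded variables, which may change quickly. The Decoupled POMDP of Tennenholtz et al. (2020) separates an observed state $z$ from a hidden state $u$. It also includes an independent observation of $u$, which serves as the proxy. We drop that observation and use the transition structure of Hu and Shum (2012).

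**Definition 4.** Write $y_t=(z_t,a_t)$, with $y_{-1}$ fixed. A *decoupled system* evolves by
$$z_t\sim O(\cdot\mid u_t,y_{t-1}),\qquad a_t\sim\pi_b(\cdot\mid u_t,z_t,y_{t-1}),\qquad (r_t,u_{t+1})\sim T^{r}_{y_t}(du'\mid u_t).$$
For $y=(z,a)$ and a previous pair $c$, put $k_{cy}(u)=O(z\mid u,c)\,\pi_b(a\mid u,z,c)$. The signature consists of all cross ratios $k_{cy}k_{c'y'}/(k_{cy'}k_{c'y})$. The behavior policy is *legible* if each function $\pi_b(a\mid\cdot,z,c)$ is a Borel function of the signature.

**Theorem 3 (Decoupled POMDP Evaluation).** *Consider the decoupled systems in which all $k_{cy}$ are bounded away from zero, the kernels $T_y$ are persistent, and the behavior policy is legible. Within this class, $P^b$ determines $P^e$ for every evaluation policy.*

*Proof.* See Appendix A.4.

When $y$ and $y'$ have the same observed state, $O$ cancels from the cross ratio. So the proof of Proposition 1 shows that every policy $\lambda(u,z)\mathbf 1\{a=a_{t-1}\}+w_a(u,z)$ with $\lambda>0$ and $|\mathcal A|\ge3$ is legible. The observed state may influence the action, the reward and both components of the next state.

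## 5 Importance Sampling and its Limitations

Importance sampling (Precup, Sutton and Singh 2000) divides by the probabilities of the logged actions. Here those probabilities depend on the hidden state. Tennenholtz et al. (2020) showed that using their observable counterparts can cause a large bias, and asked what weaker assumptions permit a valid estimator. We give weights whose bias is as small as desired and which require no estimate of the behavior policy.

### 5.1 A Sufficient Condition for Importance Sampling

Fix $|\mathcal A|\ge3$. Let $\mathcal C(\alpha,\eta)$ be the class of systems from Section 2 that satisfy (P1) with constant $\eta$ for every action and have a sticky behavior policy with $\lambda,w_a\ge\alpha$. The class contains systems with arbitrary $\mathcal U$ and arbitrary finite $\mathcal Z$ and $\mathcal R$.

**Theorem 4 (Signed Importance Sampling).** *There is a constant $C$, depending only on $\alpha$, $\eta$ and $|\mathcal A|$, with the following property. For every $L$, $\pi_e$ and $\varepsilon\in(0,1/2]$, there is an explicit function $W$ of the first $C(L+\log(1/\varepsilon))$ steps of a record such that*
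$$|W|\le(2^L/\varepsilon)^C\qquad\text{and}\qquad\big|\mathbb E^bW-v_L(\pi_e)\big|\le\varepsilon\quad\text{for every system in }\mathcal C(\alpha,\eta).$$

*Proof.* See Appendix A.5.

By Hoeffding's inequality, the average of $W$ over $(2^L/\varepsilon)^{O(1)}\log(2/\delta)$ episodes has error at most $2\varepsilon$ with probability $1-\delta$. The bound contains no dimension, smoothness parameter or singular value. For a fixed $\gamma<1$, truncating the return gives sample complexity $\varepsilon^{-O(1)}$ at every horizon.

The estimator assembles synthetic trajectories from observations and rewards at selected positions of a longer episode. It weights each trajectory by a signed number determined by the surrounding actions. As in (3), these weights cancel the confounding together with the movement of the hidden state during the skipped steps.

### 5.2 Lower Bounds

**Theorem 5.** *Let $|\mathcal A|=3$, $\alpha\le1/16$, $\eta\le1/4$ and $\varepsilon<1/4$. Suppose an estimator uses $N$ episodes of unlimited length. Suppose that, for every system in $\mathcal C(\alpha,\eta)$ and every $\pi_e$, its error is at most $\varepsilon$ with probability at least $2/3$.*

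1. *For every $L$, we have $N\ge\frac14(3\varepsilon)^{-1/(18\sqrt\alpha)}$.*
2. *If $\gamma=1$, we have $N\ge\frac13\,2^{\lfloor L/4\rfloor}$.*

*Proof.* See Appendix A.6.

For these parameters and $\gamma=1$, the logarithm of the minimax sample size therefore has order $L+\log(1/\varepsilon)$. For small $\alpha$, no estimator attains the rate $N^{-1/2}$ uniformly over the class.

### 5.3 Finite Hidden State Spaces

Both lower bounds use state spaces that grow with $L$ or $1/\varepsilon$. A fixed finite system with distinct odds ratios is easier.

**Theorem 6.** *Let $\mathcal U$ be finite and of known size. Suppose $\nu$ has full support, every $T_a$ is invertible, and $q_{11}$ is injective. From $N$ episodes of length $2|\mathcal U||\mathcal A|$ one can construct a POMDP whose values $\hat v_L$ satisfy*
$$\sup_{L,\pi_e}\frac{|\hat v_L(\pi_e)-v_L(\pi_e)|}{(L+1)^2}=O_P(N^{-1/2}).$$
*The implied constant depends on the system.*

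*Proof.* See Appendix A.7.

## 6 Related Work

**Confounded POMDPs:** Nair and Jiang (2021) extend the method of Tennenholtz et al. (2020) to longer histories and futures. They also give an importance sampling identity under rank and distinctness conditions, with at least as many actions and reward values as hidden states. Bennett and Kallus (2024), Shi et al. (2022) and Miao, Qi and Zhang (2022) handle general state spaces through bridge functions and completeness. Kuang et al. (2025) give finite-sample bounds under rank conditions. For history-dependent policies their error scales as $L(|\mathcal Z||\mathcal A|)^{L/2}/\sqrt N$. Our assumptions are not nested with theirs, since several of these works allow time-dependent systems and need only episodes of length about $L$.

**Off-Policy Evaluation:** Other approaches use a recorded instrument (Xu et al. 2023) or mediator (Shi et al. 2024), or settle for bounds (Kallus and Zhou 2020; Namkoong et al. 2020). Kausik et al. (2024) show that consistency fails for confounders redrawn at each step. They obtain it for a finite, well-separated confounder that stays fixed during the episode. Theorems 1 and 2 locate a threshold between these extremes. In unconfounded POMDPs, memory in the behavior policy is a source of exponential lower bounds (Jajoo 2026; Luo et al. 2026). Here it supplies identification. The term "sticky" is taken from Machado et al. (2018).

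**Causal Inference and Econometrics:** Eigendecomposition methods for latent variables include those of Kasahara and Shimotsu (2009), Hu and Shum (2012) and Kuroki and Pearl (2014). Hu and Shum's work is the closest to ours. The cancellation that produces the odds ratios is theirs, and Theorem 6 uses their diagonalization. Our additions are to realize the inverses by signed combinations of runs, to replace diagonalization by reweighting with functions of the signature, and to derive the rank conditions of the finite case. The signature is a latent balancing score in the sense of Rosenbaum and Rubin (1983). We also use observable operators (Jaeger 2000), similarity transformations of hidden chains (Gilbert 1959), and Chebyshev moment matching (Wu and Yang 2019).

To our knowledge, Theorem 1 is the first identification of policy values under an evolving, action-dependent confounder on an arbitrary state space without a completeness condition, instrument or mediator.

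## 7 Conclusion and Future Work

Persistence of the hidden state and inertia of the decision maker can replace proxies in off-policy evaluation. For sticky policies under (P1), they also give error bounds that do not depend on the size of the hidden state space.

The assumptions require knowledge of the application. Persistence excludes a confounder that is redrawn at every step, and our behavior policies are time-invariant with one step of memory. The exponent in Theorem 4 has not been optimized, and we report no experiments. It remains to find the best exponent, to obtain rates under (P3) and for other legible policies, and to allow longer memory.

## Appendix A: Main Results

### A.1 Proof of Theorem 1

Fix two persistent systems with the same $P^b$. Mark the second with primes, and let $\alpha$ be an overlap constant for both.

For each action $c$, let $\mathcal V_c^0$ be the linear span of the pairs $(M_\tau\nu,M'_\tau\nu')$ over records $\tau$ whose last action is $c$. The empty record counts as ending in $0$. Let $\mathcal V_c$ be the closure of $\mathcal V_c^0$ in the norm $\|x\|+\|x'\|$. An operator acts on a pair by applying each system's version to that system's component.

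By (1) and continuity,
$$\langle x\rangle=\langle x'\rangle\quad\text{for }(x,x')\in\mathcal V_c,\qquad\qquad M^{z,r}_{ca}\,\mathcal V_c\subseteq\mathcal V_a.\tag{4}$$

Let $\mathcal X$ be the space of signed measures $x$ such that $|x|$ is at most a constant times a finite sum of open-loop laws. It contains $\nu$ and is preserved by each $T^r_a$ and by multiplication by bounded functions. Hence $\mathcal V_c^0\subseteq\mathcal X\times\mathcal X'$.

We use two lemmas, proved in Appendix B. Neither assumes legibility.

**Lemma 1.** *In a persistent system, for each $a$ there is a polynomial $\chi$ with $\chi(0)=1$ such that $\|(I-M_{aa})^n\chi(M_{aa})x\|\to0$ for all $x\in\mathcal X$. Under (P1), $\|I-M_{aa}\|\le1-2\alpha\eta$.*

**Lemma 2.** *If $g$ is a bounded Borel function and $(x,x')\in\mathcal V_c$, then $(g(s)x,\,g(s')x')\in\mathcal V_c$.*

Now assume that both behavior policies are legible. Let $(x,x')\in\mathcal V_c$ have nonnegative components. We claim that, for all $z,a,r$,
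$$\big(T^r_aO_zx,\ T'^r_aO'_zx'\big)\in\mathcal V_a.\tag{5}$$

Apply Lemma 2 and (4) with $g=\mathbf 1_B$ for a Borel set $B$. This shows that the image of $x$ under $s$ equals the image of $x'$ under $s'$. Call this measure $m$. For every action $\bar a$, the same two facts give
$$\int_B\varphi_{c\bar a}\,dm=\langle M_{c\bar a}\mathbf 1_B(s)x\rangle=\langle M'_{c\bar a}\mathbf 1_B(s')x'\rangle=\int_B\varphi'_{c\bar a}\,dm.$$
Therefore $\varphi_{c\bar a}=\varphi'_{c\bar a}$ holds $m$-almost everywhere.

The numbers $e^z_{c\bar a}\in[0,1]$ are coordinates of the signature, so
$$g(s)=\frac{\sum_{\bar a}\varphi_{c\bar a}(s)\,e^z_{c\bar a}}{\varphi_{ca}(s)}$$
is a bounded Borel function. We have $g(s)=O_z/p_{ca}$ everywhere, and $g(s')=O'_z/p'_{ca}$ holds $x'$-almost everywhere. The pair in (5) thus equals $(M^r_{ca}g(s)x,\ M'^r_{ca}g(s')x')$. It lies in $\mathcal V_a$ by Lemma 2 and (4).

The pair in (5) is again nonnegative, so we can iterate from $(\nu,\nu')\in\mathcal V_0$. By (4), the bracket in (2) is the same in both systems for every record. ∎

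### A.2 Proof of Proposition 1

The signature determines every cross ratio of propensities, because
$$\frac{p_{ca}\,p_{c'a'}}{p_{ca'}\,p_{c'a}}=\frac{q_{ca}\,q_{c'a'}}{q_{ca'}\,q_{c'a}}.$$
In case 1, three distinct actions $a,a',c$ satisfy
$$\frac{p_{aa}\,p_{ca'}}{p_{aa'}\,p_{ca}}=1+\frac{\lambda}{w_a}.$$
So the signature determines every ratio $w_a/\lambda$. The identity $\lambda+\sum_aw_a=1$ then determines $\lambda$ and each $w_a$.

In case 2, $\log q_{11}=\beta_1-\beta_0+(\kappa_1-\kappa_0)h$, so $h$ is a function of $q_{11}$. In case 3, $s$ has a Borel image and a Borel inverse by the Lusin–Souslin theorem. ∎

### A.3 Proof of Theorem 2

**Part 1.** Take two hidden states, three actions and no observations. The state is drawn uniformly and independently at every step, so $T_a(\cdot\mid u)\ge\frac12\delta_u$. Listing values at the two states, let
$$\lambda=w_1=(0.1,\,0.3),\qquad w_0=w_2=(0.4,\,0.2).$$
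Actions $0$ and $2$ pay nothing. Action $1$ pays a Bernoulli reward, independent of the next state. Its means are $(1,0)$ in one system and $(0,\frac13)$ in the other.

In both systems, the probability of $(a_t,r_t)=(1,1)$ given the past record is $0.05\,(1+\mathbf 1\{a_{t-1}=1\})$. The action probabilities also agree, so $P^b$ is the same. The value of playing action $1$ once is $\frac12$ in the first system and $\frac16$ in the second.

**Part 2.** Since $\pi_b$ is not legible, two states $i\ne j$ have the same signature and different propensities. Equal signatures mean that $O(\cdot\mid i)=O(\cdot\mid j)$ and
$$p_{ca}(j)=f_c\,g_a\,p_{ca}(i)$$
for positive numbers $f_c,g_a$ with $f_0=1$. Summing over $a$ gives $\sum_ag_ap_{ca}(i)=1/f_c$. Some $g_a$ differs from $1$, since otherwise the two states would have equal propensities.

For small $t>0$, let $H_c$ fix $\delta_u$ for every $u\ne i$, and put
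$$H_c\delta_i=\frac{\delta_i+(t/f_c)\delta_j}{1+t/f_c}.$$
Define a new system with $O'=O$, with $\nu'=H_0^{-1}\nu$, and with a behavior policy that ignores $z$. At $u\ne i$, keep the propensities and set $T'^r_a\delta_u=H_a^{-1}T^r_a\delta_u$. At $i$, set
$$p'_{ca}(i)=p_{ca}(i)\,\frac{1+tg_a}{1+t/f_c},\qquad T'^r_a\delta_i=H_a^{-1}T^r_a\,\frac{\delta_i+tg_a\delta_j}{1+tg_a}.$$
The new propensities sum to one, and each $H_c^{-1}$ preserves total mass. As $t\to0$ the new parameters tend to the old ones. For small $t$ they therefore define a system with overlap and invertible transitions.

Checking each column gives $M'^{z,r}_{ca}=H_a^{-1}M^{z,r}_{ca}H_c$. The product in (1) telescopes, so $P^b$ is unchanged.

Finally, $\nu'(i)=(1+t)\nu(i)$ and $\nu'(j)=\nu(j)-t\nu(i)$. Writing $\bar r$ for mean rewards, the value of playing $a$ once changes by
$$\frac{t\,\nu(i)\,(1-g_a)\,\big(\bar r(i,a)-\bar r(j,a)\big)}{1+tg_a}.$$
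This is nonzero when $g_a\ne1$. ∎

### A.4 Proof of Theorem 3

Take two such systems with the same $P^b$. Regard $y=(z,a)$ as the action of a POMDP with no observations, propensities $k_{cy}$ and operators $M^r_{cy}=T^r_yk_{cy}$. Then (4) and Lemma 2 apply. Write $\pi_b(a\mid u,z,c)=\varphi_{cy}(s(u))$, with $\varphi_{cy}$ bounded away from zero.

Let $(x,x')\in\mathcal V_c$ be nonnegative. The measures $m_y(B)=\langle M_{cy}\mathbf 1_B(s)x\rangle$ are the same in both systems. So is $m_z=\sum_am_{(z,a)}$, which is the image of $O(z\mid\cdot,c)\,x$ under $s$.

Both $\varphi_{cy}$ and $\varphi'_{cy}$ are densities of $m_y$ with respect to $m_z$, so they agree $m_z$-almost everywhere. Reweight the pair by the function $1/\varphi_{cy}$ of the signature and apply $M^r_{cy}$. This gives
$$\big(T^r_y\,O(z\mid\cdot,c)\,x,\ \ T'^r_y\,O'(z\mid\cdot,c)\,x'\big)\in\mathcal V_y.$$
These operators replace $T^r_aO_z$ in (2). The induction of Appendix A.1 finishes the proof. ∎

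### A.5 Proof of Theorem 4

**Patterns.** A *pattern from $c$ to $a$* is a word of actions ending in $a$, in which some letters are marked "read $z$" or "read $r$". The empty word is allowed when $a=c$.

The operator of a pattern is the product of the corresponding operators $M$, starting from previous action $c$. Unread values are summed over, and read values are kept as an index $\mathbf y$. For such a family we use the norm
$$\|X\|=\sup_{\|x\|\le1}\sum_{\mathbf y}\|X^{\mathbf y}x\|.$$
This norm is submultiplicative, and each pattern has norm at most $1$.

We form linear combinations of patterns that have the same endpoints and the same sequence of marks. The *cost* of a combination is the sum of the absolute values of its coefficients.

Call a system-dependent operator family $X$ *expandable from $c$ to $a$* if there are combinations $X_0,X_1,\dots$ of patterns from $c$ to $a$ and constants $K\ge2$, $\theta\in(0,1)$, none depending on the system, such that throughout $\mathcal C(\alpha,\eta)$
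$$X=\sum_nX_n,\qquad\|X_n\|\le K\theta^n,\qquad\operatorname{cost}(X_n)\le K^{n+1},$$
and the patterns in $X_n$ have length at most $K(n+1)$.

**Lemma 3.** *Linear combinations and compositions of expandable families are expandable, when their endpoints and marks are compatible. Suppose multiplication by a function $f$ is expandable from $c$ to $c$ without marks, and $f$ lies between two positive constants throughout the class. Then multiplication by $1/f$ is expandable from $c$ to $c$.*

The proof is in Appendix B.

**Step 1: propensity ratios.** By Lemma 1, $M_{aa}^{-1}$ is given by a Neumann series. Hence
$$\rho^z_{ca}:=\frac{p^z_{ca}}{p_{aa}}=\sum_{n\ge0}(I-M_{aa})^nM^z_{ca}.$$
The $n$th term has norm at most $(1-2\alpha\eta)^n$, cost $2^n$ and length at most $n+1$. So $(\rho^z_{ca})_z$ is expandable from $c$ to $a$, as is its sum over $z$. For $c\ne a$ that sum is
$$\xi_a=\frac{w_a}{\lambda+w_a}\in[\alpha,1-\alpha].$$

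**Step 2: changing endpoints.** Given $c$ and $c'$, choose $a\notin\{c,c'\}$. The route $a\to c'\to a$ expands $\xi_a\xi_{c'}$, so its reciprocal is expandable from $a$ to $a$. Compose $\xi_a$ from $c$ to $a$, this reciprocal, and $\xi_{c'}$ from $a$ to $c'$. The result is the identity, now expandable from $c$ to $c'$. We may therefore ignore endpoints.

**Step 3: one intervention.** We have
$$\frac1{p_{aa}}=(1-\xi_a)\Big(1+\sum_{\bar a}\frac{\xi_{\bar a}}{1-\xi_{\bar a}}\Big),\qquad T^r_a=M^r_{aa}\,\frac1{p_{aa}},\qquad O_z=\sum_{\bar a}p_{\bar a\bar a}\,\rho^z_{0\bar a}.$$
By Lemma 3, $1/p_{aa}$ and $p_{aa}$ are expandable. Hence $B_a=(T^r_aO_z)_{z,r}$ is expandable from $0$ to $0$, with one reading of $z$ followed by one reading of $r$. Write $B_a=\sum_nB_{a,n}$, with constants $K,\theta$ common to all actions. They depend only on $\alpha$, $\eta$ and $|\mathcal A|$.

**Step 4: the estimator.** For $\mathbf a\in\mathcal A^{L+1}$ and $\mathbf y=(z_0,r_0,\dots,z_L,r_L)$, let $\tau$ be the record that they form. Put
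$$F_{\mathbf a}(\mathbf y)=\Pi_e(\tau)\sum_{t=0}^L\gamma^tr_t\in[0,L+1].$$
By (2),
$$v_L(\pi_e)=\sum_{\mathbf a}\sum_{\mathbf y}F_{\mathbf a}(\mathbf y)\,\big\langle(B_{a_L}\cdots B_{a_0})^{\mathbf y}\nu\big\rangle.\tag{6}$$
Truncate each product to
$$\sum_{n_0+\dots+n_L\le m}B_{a_L,n_L}\cdots B_{a_0,n_0}=\sum_\omega\beta_{\mathbf a,\omega}\,\omega,$$
where $\omega$ ranges over patterns. Define
$$W=\sum_{\mathbf a,\omega}\beta_{\mathbf a,\omega}\,\mathbf 1\{\text{the logged actions begin with }\omega\}\;F_{\mathbf a}(\text{values logged at the marks of }\omega).$$
By (1), $\mathbb E^bW$ is (6) with each product replaced by its truncation.

For each $\mathbf a$, the discarded terms have total norm at most $\theta^{m/2}\big(K/(1-\sqrt\theta)\big)^{L+1}$. The bias is therefore at most
$$(L+1)\Big(\frac{K|\mathcal A|}{1-\sqrt\theta}\Big)^{L+1}\theta^{m/2}.$$
This is at most $\varepsilon$ for some $m=O(L+\log(1/\varepsilon))$.

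At most $2^{m+L+1}$ tuples $(n_0,\dots,n_L)$ are retained. Each has cost at most $K^{m+L+1}$ and length at most $K(m+L+1)$. So $W$ uses the stated number of steps, and
$$|W|\le(L+1)\,|\mathcal A|^{L+1}(2K)^{m+L+1}\le(2^L/\varepsilon)^C.\qquad∎$$

### A.6 Proof of Theorem 5

Suppose two systems have values more than $2\varepsilon$ apart, and the probability of every event about one episode differs between them by at most $\zeta$. The estimator yields a test between the systems, which forces $N\zeta\ge\frac13$. Both constructions below have no observations.

**Part 1.** Let $k=\lfloor\log(1/(3\varepsilon))/(5\sqrt\alpha)\rfloor$. Let $\Delta$ be the distance in $C[\alpha,\frac14]$ from the constant $1$ to the span of $w,\dots,w^k$. By the extremal property of the Chebyshev polynomial $\mathrm{Ch}_k$,
$$\Delta=\frac1{\mathrm{Ch}_k\!\big(\frac{1+4\alpha}{1-4\alpha}\big)}\ge\Big(\frac{1-2\sqrt\alpha}{1+2\sqrt\alpha}\Big)^k\ge e^{-5k\sqrt\alpha}\ge3\varepsilon.$$
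The Hahn–Banach and Riesz theorems give a signed measure $\sigma$ on $[\alpha,\frac14]$, of norm $1$ and total mass $\Delta$, that annihilates $w,\dots,w^k$. Write $\sigma=h\,|\sigma|$ with $h=\pm1$.

The hidden state is either a live state $(w,b)\in[\alpha,\frac14]\times\{0,1\}$ or an absorbing state. A live state stays in place with probability $\frac34$ and is otherwise absorbed, independently of the actions. The behavior policy has
$$\lambda=\tfrac14,\qquad w_1=w,\qquad w_0=w_2=\tfrac12\big(\tfrac34-w\big),$$
with $w=\frac14$ at the absorbing state. Action $1$ in a live state pays $b$, and all other rewards are zero.

Initially $w\sim|\sigma|$, and $b=1$ with probability $(1\pm h(w))/2$. The two signs give two systems. The policy that plays action $1$ once and then action $0$ has values that differ by $\Delta$.

Condition on the number $D$ of live steps. Given $(w,b)$, the probability of any finite record is a polynomial in $w$ of degree at most $D$. It is the same for $b=0$ and $b=1$ unless action $1$ occurs in a live step. The first such occurrence follows a different action, because $a_{-1}=0$, so it contributes a factor $w$.

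The difference between the two polynomials thus lies in the span of $w,\dots,w^D$. Its integral against $\sigma$ is the difference between the two systems' probabilities of the record, and it vanishes when $D\le k$. Hence $\zeta\le P(D>k)=(3/4)^k$, and
$$N\ge\tfrac13(4/3)^k\ge\tfrac14(3\varepsilon)^{-1/(18\sqrt\alpha)}.$$

**Part 2.** We use a combination lock. Let $J=\lfloor L/4\rfloor$. The states are $0,\dots,J$ and a failure state, and the process starts at $0$. State $J$ and the failure state are absorbing. Any other state moves with probability $\frac14$. It then advances by one under action $1$ and fails under any other action.

State $J$ pays $1$ in one system and $0$ in the other. All other rewards are zero. Take $\lambda=w_a=\frac14$.

The behavior policy plays action $1$ with conditional probability at most $\frac12$ at every step. It reaches $J$ with probability at most $2^{-J}$, so $\zeta\le2^{-J}$. The policy that always plays $1$ is at $J$ at time $L$ with probability $P(\mathrm{Bin}(L,\frac14)\ge J)\ge\frac12$. Its values differ by at least $\frac12>2\varepsilon$. ∎

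### A.7 Proof of Theorem 6

Let $S=|\mathcal U|$. For an action word, let $M$ with that word as subscript denote the corresponding product of the matrices $M_{ca}$.

**The rank conditions hold.** Let $R_c\subseteq\mathbb R^S$ be the span of the vectors $M_h\nu$ over action words $h$ ending in $c$, where the empty word ends in $0$. Let $K_c$ be the set of $x$ with $\langle M_fx\rangle=0$ for every action word $f$ started from previous action $c$, including the empty word.

Each $M_{ca}$ is invertible and maps $R_c$ into $R_a$ and $K_c$ into $K_a$. So the dimensions of these spaces do not depend on $c$, and the maps are onto. It follows that $R_0$ and $K_0$ are invariant under
$$M_{00}^{-1}M_{10}M_{11}^{-1}M_{01}=\operatorname{diag}(1/q_{11}).\tag{7}$$
This matrix has distinct diagonal entries, so both spaces are spanned by coordinate vectors. Since $\nu\in R_0$ has full support, $R_0=\mathbb R^S$. Since $\langle\delta_u\rangle\ne0$, we have $K_0=\{0\}$. The same then holds for every $c$.

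Words of length less than $S|\mathcal A|$ suffice. Indeed, as the permitted length grows, the total dimension over all $c$ changes strictly until it stabilizes.

**Recovering the model.** For each $c$, choose $S$ past words and $S$ future words. Let $P_c$ have columns $M_h\nu$ and let $F_c$ have rows $\mathbf 1^\top M_f$. By the above, the words can be chosen so that both matrices are invertible. The entries of
$$F_cP_c,\qquad F_aM^{z,r}_{ca}P_c,\qquad \mathbf 1^\top P_c,\qquad F_0\nu$$
are probabilities of logged events within $2S|\mathcal A|$ steps. They give $F_aM^{z,r}_{ca}F_c^{-1}$ and $\mathbf 1^\top F_c^{-1}$.

Equation (7) then gives $F_0\operatorname{diag}(1/q_{11})F_0^{-1}$. Since $M_{cc}^{-1}M_{0c}$ is diagonal, conjugating by $F_cM_{cc}^{-1}M_{0c}F_0^{-1}$ gives $F_c\operatorname{diag}(1/q_{11})F_c^{-1}$ for every $c$. Order its eigenvectors by eigenvalue and scale each so that $\mathbf 1^\top F_c^{-1}$ maps it to $1$. They are then the columns of $F_c$.

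This recovers $\nu$ and every $M^{z,r}_{ca}$ under one labeling of the states. Column sums give $p^z_{ca}$, and then $O_z=\sum_ap^z_{0a}$ and $T^r_a=M^r_{0a}\,p_{0a}^{-1}$.

**Estimation.** Apply this procedure to the empirical probabilities. Choose the words that maximize the absolute determinant of the empirical $F_cP_c$, and project the resulting parameters onto their simplices. With probability tending to one, the chosen words have invertible population matrices.

There are finitely many such choices. For each of them the procedure is locally Lipschitz, because the eigenvalues are simple. All parameters therefore have error $O_P(N^{-1/2})$.

Finally, couple the true and estimated POMDPs under any $\pi_e$. The probability that they disagree by time $t$ is $(t+1)\,O_P(N^{-1/2})$, uniformly in $t$ and $\pi_e$. Summing over $t\le L$ proves the theorem. ∎

## Appendix B: Auxiliary Lemmas

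### B.1 Proof of Lemma 1

Write $M=M_{aa}=T_a\,d$, where $d=p_{aa}$ takes values in $[\alpha,1]$.

Under (P1), $T_a=(\frac12+\eta)I+(\frac12-\eta)Q$ for a Markov kernel $Q$. Hence
$$\|(I-M)x\|\le\int\Big[1-(\tfrac12+\eta)d(u)+(\tfrac12-\eta)d(u)\Big]\,|x|(du)\le(1-2\alpha\eta)\|x\|,$$
and $\chi=1$ works.

Under (P2), $M$ is invertible. Let $\chi$ be its characteristic polynomial, scaled so that $\chi(0)=1$. Then $\chi(M)=0$.

Under (P3), each $x\in\mathcal X$ has a density in $L^2(\mu_a)$. By self-adjointness, $T_a$ acts on these densities as $P=e^{-G}$, where $G\ge0$ is self-adjoint. Thus $0\le P\le I$ and $P$ is injective. The operator $M$ acts as $Pd=d^{-1/2}Ad^{1/2}$, where $A=d^{1/2}Pd^{1/2}$.

The operator $A$ is self-adjoint and injective, and $0\le A\le I$. By the spectral theorem, $(I-A)^n\to0$ strongly. Hence $(I-M)^nx\to0$ in $L^2(\mu_a)$, and so in total variation. Again $\chi=1$ works. ∎

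### B.2 Proof of Lemma 2

Put $\rho^z_{ca}=p^z_{ca}/p_{aa}$ and $\rho_{ca}=\sum_z\rho^z_{ca}\in[\alpha,1/\alpha]$. We first show that
$$\rho^z_{ca}\,\mathcal V_c\subseteq\mathcal V_a.\tag{8}$$
Let $\chi$ and $\chi'$ be the polynomials that Lemma 1 gives for action $a$ in the two systems. Define polynomials $f_n$ by
$$1-tf_n(t)=(1-t)^n\chi(t)\chi'(t).$$
Take $(x,x')\in\mathcal V^0_c$. Since $M^z_{ca}=M_{aa}\rho^z_{ca}$,
$$f_n(M_{aa})M^z_{ca}x=\rho^z_{ca}x-(I-M_{aa})^n\chi(M_{aa})\big[\chi'(M_{aa})\rho^z_{ca}x\big].$$
The measure in square brackets lies in $\mathcal X$, so the last term tends to zero by Lemma 1. The same polynomials $f_n$ work in the second system, with the roles of $\chi$ and $\chi'$ exchanged.

By (4), the pair of left sides lies in $\mathcal V_a$. Its limit $(\rho^z_{ca}x,\rho'^z_{ca}x')$ therefore lies in $\mathcal V_a$. The multipliers are bounded, so (8) follows by taking closures.

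Fix an action $k$. Let $\mathcal F$ be the set of pairs $(f,f')$ of bounded measurable functions such that $(fx,f'x')\in\mathcal V_k$ for all $(x,x')\in\mathcal V_k$. It is an algebra containing $(1,1)$. It is closed under uniformly bounded pointwise limits, by dominated convergence.

By the functional monotone class theorem, $\mathcal F$ is thus closed under applying a bounded Borel function to finitely many of its members, with the same function used in both components.

Applying (8) along the cycle $k\to c\to a\to k$ shows that $\mathcal F$ contains
$$\ell^z_{ca}=\rho_{kc}\,\rho^z_{ca}\,\rho_{ak},$$
paired with its primed version. The sums $\ell_{ca}=\sum_z\ell^z_{ca}$ lie in $[\alpha^3,\alpha^{-3}]$, and direct cancellation gives
$$e^z_{ca}=\frac{\ell^z_{ca}}{\ell_{ca}},\qquad q_{ca}=\frac{\ell_{ca}\,\ell_{00}}{\ell_{c0}\,\ell_{0a}}.$$
So every coordinate of $(s,s')$ belongs to $\mathcal F$, and hence so does $(g(s),g(s'))$. ∎

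### B.3 Proof of Lemma 3

For linear combinations, combine terms with the same index. For a composition, take $\sum_{i+j=n}X_iY_j$ as the $n$th term. The resulting factor $n+1$ is absorbed by increasing $K$ and $\theta$.

For the reciprocal, rescale so that $\beta\le f\le1$ for a constant $\beta>0$, and write $f=\sum_nX_n$. Choose $R>1$ with $R\theta<1$ and $R(1-\beta)<1$. For $k\ge1$, define a formal power series
$$Y(t)=t\Big(I-\sum_{n\le k}X_n\Big)-\sum_{n>k}t^nX_n=\sum_{n\ge1}t^nY_n.$$
Then $Y(1)=I-f$, and
$$\sum_nR^n\|Y_n\|\le R(1-\beta)+RK\sum_{n>k}\theta^n+K\sum_{n>k}(R\theta)^n.$$
Fix $k$ so large that the right side is a constant $\vartheta<1$. This choice does not depend on the system.

Let $Z_n$ be the coefficient of $t^n$ in $\sum_{j\ge0}Y(t)^j$. Then $\sum_nR^n\|Z_n\|\le1/(1-\vartheta)$. So $\|Z_n\|\le R^{-n}/(1-\vartheta)$, and absolute convergence gives
$$\sum_nZ_n=(I-Y(1))^{-1}=1/f.$$

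There is a constant $K_1$ such that, for all $n\ge1$, $Y_n$ has cost at most $K_1^n$ and length at most $K_1n$. We have $Z_0=I$. For $n\ge1$, $Z_n$ is a sum of at most $2^n$ products $Y_{n_1}\cdots Y_{n_j}$ with $n_1+\dots+n_j=n$. Its cost is therefore at most $(2K_1)^n$ and its length is at most $K_1n$. ∎
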